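\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Sharp error bounds for the simulation of branching linear recursions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the iterative bootstrap, or population dynamics, algorithm for the recursion
$$R^{(k+1)}\stackrel{\mathcal D}{=}\sum_{i=1}^{N}C_iR^{(k)}_i+Q.$$
Chen and Olvera-Cravioto bounded its Kantorovich-Rubinstein error, for $k$ iterations and a pool of size $m$, by a multiple of $m^{-1+1/\alpha}\sum_{i=0}^k\rho_1^i$, where $\alpha<2$ and $\rho_1=E[\sum_i|C_i|]$. We prove that, given enough moments, the exact order of the error is $m^{-1/2}(\sum_{i=0}^k a^{2i})^{1/2}$ for as long as this quantity is small, where $a=E[\sum_iC_i]$. We require neither $\rho_1\le1$ nor any smoothness of the distributions. In particular, the rate $m^{-1/2}$ holds uniformly in $k$ when $|a|<1$. For Quicksort the order is $\sqrt{(k+1)/m}$ for all $k$ and $m$. For heavier tails we find the optimal exponent of $m$, which can be worse than that of independent sampling. We also show that a correction of the pool mean removes the dependence on $k$ for every value of $a$.
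\end{abstract}

\section{Introduction}\label{sec:intro}

The limiting cost of Quicksort \cite{Rosler} and the PageRank of a typical node of a large graph \cite{JO} are both described by a stochastic fixed-point equation
\begin{equation}\label{eq:SFPE}
R\stackrel{\mathcal D}{=}\sum_{i=1}^NC_iR_i+Q.
\end{equation}
Here $N$ takes values in $\{0,1,2,\dots\}$, the variables $Q$ and $C_i$ are real, and the $R_i$ are independent copies of $R$, independent of the branching vector $(Q,N,C_1,C_2,\dots)$. The solution of interest is the limit of the iterates $R^{(k)}$ of \eqref{eq:SFPE} started from $R^{(0)}=Q$. Drawing $R^{(k)}$ directly requires a tree whose size is typically exponential in $k$. The iterative bootstrap of Chen and Olvera-Cravioto \cite{CO}, known in statistical physics as population dynamics \cite{MM}, keeps a pool of $m$ values instead, and resamples from it at each iteration.

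Let $\hat F_{k,m}$ be the empirical distribution of the pool and $F_k$ the distribution of $R^{(k)}$. Put
$$\rho_\theta=E\Big[\sum_{i=1}^N|C_i|^\theta\Big],\qquad a=E\Big[\sum_{i=1}^NC_i\Big].$$
The main theorem of \cite{CO} assumes moments of order $\beta>1$ and $\rho_\beta<1$, together with either $\rho_1<1$, or $\rho_1=1$, $\beta=2$ and $E[Q]=0$. It states that the Kantorovich-Rubinstein distance $d_1$ satisfies
\begin{equation}\label{eq:old}
E\big[d_1(\hat F_{k,m},F_k)\big]\le K_\alpha m^{-1+1/\alpha}\sum_{i=0}^k\rho_1^i,\qquad 1<\alpha<2,\quad\alpha\le\beta.
\end{equation}
Olvera-Cravioto \cite{O} extended the analysis to nonlinear recursions and to Wasserstein metrics of order $p\ge1$. With the estimates of \cite{FG}, this approach allows $\alpha=2$ in \eqref{eq:old} when $\beta>2$. To our knowledge these are the best bounds available for the algorithm. They carry each sampling error forward by a Lipschitz constant of the recursion. Thus \eqref{eq:old} grows linearly in $k$ for Quicksort, where $\rho_1=1$, and its proof gives exponential growth when $\rho_1>1$. If the recursion contracts a Wasserstein metric of order $p>1$, one regains uniformity in $k$, but moment conditions alone then yield at best the rate $m^{-1/(2p)}$. Related Kac-type particle systems present the same difficulty. In their critical case, Cortez and Fontbona \cite{CF} obtain bounds that grow linearly in time, and Cortez \cite{Cortez} shows that the drift of the empirical mean can rule out uniform bounds.

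We show that the accumulation of errors is governed by the signed mean $a$, and that the errors add in squares. Suppose that $\rho_p\vee\rho_\beta<1$ for some $p\in(1,2)$ and $\beta>2p$. Under the corresponding moment conditions, Theorem~\ref{T.main} gives
\begin{equation}\label{eq:new}
E\big[d_1(\hat F_{k,m},F_k)\big]\asymp\frac1{\sqrt m}\Big(\sum_{i=0}^ka^{2i}\Big)^{1/2}
\end{equation}
whenever the right-hand side is below a fixed constant. We assume that $R$ is not constant and that $E[N]<\infty$, which says that the algorithm has finite expected running time. For $p<\beta\le2p$ the theorem gives an upper bound with the rate $m^{-1+1/\alpha}$ for any $\alpha<\beta/p$, and the threshold $\beta/p$ is optimal (Proposition~\ref{P.sharp}).

The upper bounds are new for $\rho_1\ge1$; for $\rho_1<1$ the earlier ones are already uniform in $k$. In the critical case of \cite{CO}, and with no added hypothesis, Theorem~\ref{T.critical} replaces $(k+1)m^{-1+1/\alpha}$ by $m^{-1+1/\alpha}+\sqrt{k/m}+k/m$ for all $k$ and $m$. Finally, Theorem~\ref{T.corrected} shows that a mean-corrected algorithm attains the rate $m^{-1/2}$ uniformly in $k$ in the whole setting of \eqref{eq:new}, including $|a|\ge1$.

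The recursion is known to contract Zolotarev and Fourier metrics on distributions with a common mean \cite{RR,PT}. These metrics control only low frequencies, and interpolating from them to $d_1$ loses a power of $m$. Our main step is a separate estimate for high frequencies (Proposition~\ref{P.high}). It uses the fact that the sampling noise in a characteristic function $\phi$ has size $\sqrt{(1-|\phi|^2)/m}$. The noise is therefore small at exactly those frequencies where multiplying by $\phi$ does not damp it.

Section~\ref{sec:wbp} gives the assumptions and constructs $R$. Section~\ref{sec:algorithm} describes the algorithm and its corrected version. The error bounds are proved in Section~\ref{sec:convergence}, and Section~\ref{sec:examples} contains examples.

\section{The recursion and its weighted branching process}\label{sec:wbp}

Attach an independent copy $(Q_v,N_v,C_{(v,1)},C_{(v,2)},\dots)$ of the branching vector to every finite sequence $v$ of positive integers. The generations of the tree are $A_0=\{\emptyset\}$ and $A_{n+1}=\{(v,i):v\in A_n,\ 1\le i\le N_v\}$. The weights are $\Pi_\emptyset=1$ and $\Pi_{(v,i)}=\Pi_vC_{(v,i)}$, so that $E[\sum_{v\in A_n}|\Pi_v|^\theta]=\rho_\theta^n$. Set
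$$R^{(k)}=\sum_{n=0}^k\sum_{v\in A_n}\Pi_vQ_v.$$

We identify distributions with their distribution functions. Write $\mu(F)$ for the mean of $F$ and $M_\theta(F)=\int|x|^\theta dF(x)$. Let $TF$ be the distribution of $\sum_{i=1}^NC_iX_i+Q$, where the $X_i$ are i.i.d.\ with distribution $F$ and independent of the branching vector. Then $F_k=TF_{k-1}$, where $F_{-1}$ is the unit mass at zero, and $\mu(TF)=a\mu(F)+E[Q]$.

\begin{assumption}\label{A}
The numbers $p\in(1,2)$ and $\beta>p$ satisfy
$$\rho_p\vee\rho_\beta<1,\qquad E\big[|Q|^\beta\big]<\infty,\qquad E\Big[\Big(\sum_{i=1}^N|C_i|\Big)^\beta\Big]<\infty.$$
In addition, $|a|<1$ or $E[Q]=0$.
\end{assumption}

This assumption is in force throughout. Its last condition is necessary for $E[R^{(k)}]=E[Q]\sum_{i=0}^ka^i$ to converge. Since $\theta\mapsto\rho_\theta$ is log-convex, the hypotheses of \eqref{eq:old} imply Assumption~\ref{A} for every $p\in(1,\beta\wedge2)$.

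The letters $K$ and $c$ denote positive finite constants that may change from line to line. They may depend on the law of the branching vector and on the fixed exponents, but never on the level or the pool size. The symbol $\asymp$ means that the ratio of the two sides lies between two such constants. We write $\|X\|_\theta=E[|X|^\theta]^{1/\theta}$. For $\theta>1$ and martingale differences $D_i$, Burkholder's inequality \cite{Burk} and its usual consequence read
\begin{equation}\label{eq:Burk}
\Big\|\sum_iD_i\Big\|_\theta\asymp\Big\|\Big(\sum_iD_i^2\Big)^{1/2}\Big\|_\theta\le\Big(\sum_i\|D_i\|_\theta^{\theta\wedge2}\Big)^{1/(\theta\wedge2)},
\end{equation}
with constants depending only on $\theta$.

\begin{proposition}\label{P.limit}
There are a random variable $R$ and a number $\tau<1$ such that $\|R^{(k)}-R\|_p\le K\tau^k$. In particular, $\sup_kM_p(F_k)<\infty$.
\end{proposition}

\begin{proof}
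Let $\xi_v$ be either $Q_v-E[Q]$ or $\sum_{i\le N_v}C_{(v,i)}-a$. Applying \eqref{eq:Burk} conditionally on $A_n$ and its weights gives $\|\sum_{v\in A_n}\Pi_v\xi_v\|_p\le K\rho_p^{n/p}$. With $V_n=\sum_{v\in A_n}\Pi_v$, it follows that
$$\Big\|\sum_{v\in A_n}\Pi_vQ_v\Big\|_p\le K\rho_p^{n/p}+|E[Q]|\,\|V_n\|_p,\qquad\|V_{n+1}\|_p\le|a|\,\|V_n\|_p+K\rho_p^{n/p}.$$
The first norm therefore decays geometrically if $|a|<1$ or $E[Q]=0$.
\end{proof}

\section{The algorithm and a mean correction}\label{sec:algorithm}

The algorithm of \cite{CO} builds a pool $(\hat R_1^{(j,m)},\dots,\hat R_m^{(j,m)})$, with empirical distribution $\hat F_{j,m}$, at each level $j=0,\dots,k$.
\begin{enumerate}
\item At level $0$, fill the pool with $m$ independent copies of $Q$.
\item At level $j\ge1$, draw $m$ new independent branching vectors and set
$$\hat R_i^{(j,m)}=\sum_{l=1}^{N_i}C_{(i,l)}X_{i,l}+Q_i,\qquad i=1,\dots,m,$$
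where the $X_{i,l}$ are independent draws from $\hat F_{j-1,m}$.
\end{enumerate}

We will see that the growth in \eqref{eq:new} comes entirely from the error in the pool mean,
$$\delta_j=\mu(\hat F_{j,m})-\mu(F_j).$$
This error can be computed during the run if $a$ and $E[Q]$ are known. For $m\ge3$, the \emph{corrected algorithm} performs the following additional step at each level $j\ge0$, and draws the $X_{i,l}$ of the next level from $\tilde F_{j,m}$.
\begin{enumerate}
\item[3.] Let $x_1,\dots,x_m$ be the pool and $\bar x$ its mean. Put
$$h_i=1(x_i>\bar x)-\frac1m\sum_{l=1}^m1(x_l>\bar x),\qquad H_j=\frac1{2m}\sum_{i=1}^m|x_i-\bar x|.$$
If $|\delta_j|<H_j/\log m$, \emph{reweight}: set $\vartheta_j=\delta_j/H_j$ and let $\tilde F_{j,m}$ give mass $(1-\vartheta_jh_i)/m$ to $x_i$. Otherwise \emph{shift}: let $\tilde F_{j,m}$ give mass $1/m$ to $x_i-\delta_j$.
\end{enumerate}
We have $|h_i|\le1$, $\sum_ih_i=0$ and $m^{-1}\sum_ih_ix_i=H_j$. Hence $\tilde F_{j,m}$ is a probability distribution with mean $\mu(F_j)$ in both cases. The weights take only two values, so both algorithms have expected cost of order $km$ when $E[N]<\infty$.

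Reweighting a sample to match a known mean is a standard device \cite{DS}, and a rescaling with the same purpose is suggested for Kac-type systems in \cite[Remark 3]{Cortez}. We reweight whenever possible because this leaves the atoms in place, which matters for the high-frequency estimate.

\section{Convergence and rates}\label{sec:convergence}

We use three auxiliary distances in addition to $d_1$.

\begin{definition}
For distributions $F$ and $G$ with finite $p$th moments, let
$$d_1(F,G)=\int|F-G|\,dx,\qquad\kappa(F,G)=\int|x|^{p-1}|F-G|\,dx,\qquad\ell(F,G)^2=\int(F-G)^2dx.$$
Let $\mathcal Z$ be the class of $C^1$ functions with $f(0)=f'(0)=0$ and $|f'(x)-f'(y)|\le|x-y|^{p-1}$, and let
$$\zeta(F,G)=\sup_{f\in\mathcal Z}\Big|\int f\,d(F-G)\Big|.$$
\end{definition}

The last is Zolotarev's metric of order $p$, normalized so that the means need not agree. Integration by parts shows that $\kappa$ is the corresponding supremum over $C^1$ functions with $|f'(x)|\le|x|^{p-1}$. Also, $|x|^p/(2p)$ belongs to $\mathcal Z$. These facts and the Cauchy-Schwarz inequality give
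\begin{equation}\label{eq:compare}
\zeta\le\kappa,\qquad M_p(F)\le M_p(G)+2p\,\zeta(F,G),\qquad d_1\le\sqrt{2y}\,\ell+y^{1-p}\kappa\quad(y>0).
\end{equation}

Unless stated otherwise, we fix
\begin{equation}\label{eq:exponents}
s=\beta/p,\qquad q=\beta\wedge2,\qquad\alpha\in(1,2]\ \text{ with }\ \alpha<s,\qquad\lambda\in(\rho_p\vee\rho_\beta,1).
\end{equation}
The first lemma concerns independent samples. Bounds of this kind are known \cite{DM}; we include a proof based on the martingale decomposition of \cite{Yur}.

\begin{lemma}\label{L.sample}
If $G_{(m)}$ is the empirical distribution of $m$ independent draws from $G$, then
$$\|d_1(G_{(m)},G)\|_s\le Km^{-1+1/\alpha}M_s(G)^{1/s},\qquad\|\kappa(G_{(m)},G)\|_s\le Km^{-1+1/\alpha}M_\beta(G)^{1/s}.$$
\end{lemma}

\begin{proof}
Call the draws $Y_i$, and assume by scaling that $M_s(G)=1$. By \eqref{eq:Burk} with $\theta=\alpha$,
$$E|G_{(m)}(y)-G(y)|\le Km^{-1+1/\alpha}P(|Y_1|\ge|y|)^{1/\alpha}\le Km^{-1+1/\alpha}\big(1\wedge|y|^{-s/\alpha}\big).$$
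Integrating in $y$ bounds the mean of $d_1(G_{(m)},G)$. The $i$th difference of its Doob martingale is at most $(|Y_i|+E|Y_1|)/m$ in absolute value. By \eqref{eq:Burk}, its centered $L^s$ norm is at most $Km^{-1+1/(s\wedge2)}\le Km^{-1+1/\alpha}$. This proves the first bound. The second follows through the change of variable $y=\operatorname{sgn}(x)|x|^p$.
\end{proof}

The next lemma describes one application of $T$. Its first inequality is the usual Zolotarev contraction \cite{RR}, with a term that accounts for unequal means.

\begin{lemma}\label{L.step}
Let $G=F_j$ for some $j\ge-1$, let $M_\beta(F)<\infty$, and put $\delta=\mu(F)-\mu(G)$. Then, with $K$ independent of $F$ and $j$,
\begin{align}
\zeta(TF,TG)&\le\lambda\zeta(F,G)+K(|\delta|+|\delta|^p),\label{eq:stepZ}\\
\kappa(TF,TG)&\le\lambda\kappa(F,G)+K\big(\ell(F,G)+\zeta(F,G)\big),\label{eq:stepK}\\
M_\beta(TF)&\le\lambda M_\beta(F)+K\big(1+\zeta(F,G)^s\big).\label{eq:stepM}
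\end{align}
\end{lemma}

\begin{proof}
Distances written without arguments are between $F$ and $G$. Let $B=1+M_1(F)+M_1(G)$ and $\bar C=\sum_{i\le N}|C_i|$. Proposition~\ref{P.limit} and \eqref{eq:compare} give $B^p\le K(1+\zeta)$.

Take independent $X_l\sim F$ and $X_l'\sim G$, and let $E'$ denote expectation given the branching vector. For a $C^1$ function $f$ with $|f'(x)|\le|x|^{p-1}$, put
$$Y_i=Q+\sum_{l<i}C_lX_l+\sum_{i<l\le N}C_lX_l',\qquad g_i(x)=E'[f(Y_i+C_ix)].$$
Replacing one variable at a time gives
$$\int f\,d(TF-TG)=E\Big[\sum_{i=1}^N\int g_i\,d(F-G)\Big].$$
We have $|g_i'(x)|\le|C_i|^p|x|^{p-1}+J_i$, where $J_i=|C_i|(|Q|+B\bar C)^{p-1}$, and $E[\sum_iJ_i]\le KB^{p-1}$. If $f\in\mathcal Z$, then moreover $g_i(x)-g_i(0)-g_i'(0)x$ belongs to $|C_i|^p\mathcal Z$. Therefore
$$\zeta(TF,TG)\le\rho_p\zeta+KB^{p-1}|\delta|,\qquad\kappa(TF,TG)\le\rho_p\kappa+KB^{p-1}d_1.$$
Since $B^{p-1}\le K(1+\zeta^{1-1/p})$, Young's inequality yields \eqref{eq:stepZ}. Next, $B^{p-1}d_1\le K(d_1+\zeta)$: if $\zeta\le1$ then $B\le K$, and otherwise $B^{p-1}d_1\le B^p\le K\zeta$. Taking $y$ large in \eqref{eq:compare} now yields \eqref{eq:stepK}.

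For the last inequality let $S=\sum_{i\le N}|C_iX_i|$ and $S_i=S-|C_iX_i|$. Given the branching vector, $S_i$ is independent of $X_i$, and $E'[S_i^{\beta-1}]\le\bar C^{\beta-1}M_\beta(F)^{1-1/\beta}$. For any $\gamma>0$ we have $(x+y)^{\beta-1}\le(1+\gamma)x^{\beta-1}+K_\gamma y^{\beta-1}$ for $x,y\ge0$, so
$$E[S^\beta]=E\Big[\sum_{i=1}^N|C_iX_i|\big(|C_iX_i|+S_i\big)^{\beta-1}\Big]\le(1+\gamma)\rho_\beta M_\beta(F)+K_\gamma BM_\beta(F)^{1-1/\beta}.$$
Also $M_\beta(TF)\le(1+\gamma)E[S^\beta]+K_\gamma$. For small $\gamma$, Young's inequality and $B^\beta\le K(1+\zeta^s)$ give \eqref{eq:stepM}.
\end{proof}

Until Theorem~\ref{T.corrected} we consider only the original algorithm. In proofs we drop the index $m$ and set $\hat F_{-1}=F_{-1}$. Let $\mathcal F_j$ be the history up to level $j$. Given $\mathcal F_{j-1}$, the pool at level $j$ is an i.i.d.\ sample from $G_j=T\hat F_{j-1}$. Define
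$$\zeta_j=\zeta(\hat F_j,F_j),\qquad\eta_{k,m}=m^{-1+1/q}\Big(\sum_{i=0}^k|a|^{qi}\Big)^{1/q},\qquad\epsilon=m^{-1+1/\alpha}+\eta_{k,m},$$
with the convention $0^0=1$.

\begin{proposition}\label{P.low}
There is $\eta_0>0$ such that, whenever $\eta_{k,m}\le\eta_0$ and $j\le k$,
$$E[M_\beta(\hat F_j)]\le K,\qquad\|\delta_j\|_\beta\le K\eta_{k,m},\qquad E[\zeta_j]+E[\kappa(\hat F_j,G_j)]\le K\epsilon.$$
\end{proposition}

\begin{proof}
Take $\eta_0\le1$. Let $\Lambda=1+\max_{j\le k}E[M_\beta(\hat F_j)]$, which is finite by Minkowski's inequality, and note that $E[M_\beta(G_j)]=E[M_\beta(\hat F_j)]$. The variables $\xi_{j,i}=\hat R_i^{(j,m)}-\mu(G_j)$ are martingale differences in lexicographic order, and $\delta_j=a\delta_{j-1}+m^{-1}\sum_i\xi_{j,i}$. Thus
\begin{equation}\label{eq:mean}
\delta_j=\frac1m\sum_{l=0}^j\sum_{i=1}^ma^{j-l}\xi_{l,i},
\end{equation}
and \eqref{eq:Burk} gives $\|\delta_j\|_\beta\le K\eta_{k,m}\Lambda^{1/\beta}$. Consequently $\||\delta_j|+|\delta_j|^p\|_s\le K\epsilon\Lambda^{1/s}$. Lemma~\ref{L.sample}, applied given $\mathcal F_{j-1}$, gives $\|\kappa(\hat F_j,G_j)\|_s\le K\epsilon\Lambda^{1/s}$. By \eqref{eq:stepZ},
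$$\zeta_j\le\kappa(\hat F_j,G_j)+\lambda\zeta_{j-1}+K(|\delta_{j-1}|+|\delta_{j-1}|^p),$$
so $\|\zeta_j\|_s\le K\epsilon\Lambda^{1/s}$. Now \eqref{eq:stepM} gives
$$E[M_\beta(\hat F_j)]\le\lambda E[M_\beta(\hat F_{j-1})]+K(1+\epsilon^s\Lambda),$$
and hence $\Lambda\le K(1+\epsilon^s\Lambda)$. Since $\eta_{k,m}\ge m^{-1+1/q}$, we can make $\epsilon$ as small as we wish by decreasing $\eta_0$. Then $\Lambda\le K$, and all the claims follow.
\end{proof}

In view of \eqref{eq:stepK}, it remains to control $\ell(\hat F_j,F_j)$. We do this with characteristic functions, starting from a bound on the perturbation of a product.

\begin{lemma}\label{L.product}
Let $w_1,\dots,w_n$ be fixed points of the closed unit disk of $\mathbb C$, and put $u_i=1-|w_i|$. Let $z_1,\dots,z_n$ be random points of the disk, with arbitrary dependence, such that $\|z_i-w_i\|_2\le\gamma\sqrt{u_i}$. Then, for $0<b<1$,
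$$E\Big|\prod_{i=1}^nz_i-\prod_{i=1}^nw_i\Big|^2\le e^2\gamma^2\min\Big\{n\Big(1-\prod_{i=1}^n|w_i|\Big),\ n^{-b}\sum_{i=1}^nu_i^{-b}\Big\}.$$
\end{lemma}

\begin{proof}
We may assume that $U=\sum_iu_i>0$. Differentiation along a segment gives
$$\prod_iz_i-\prod_iw_i=\sum_i(z_i-w_i)\int_0^1\prod_{l\ne i}\big(yw_l+(1-y)z_l\big)\,dy.$$
The $l$th factor has modulus at most $1-yu_l$, so the integrand has modulus at most $e^{1-yU}$. Put $g=(1-e^{-U})/U$. By Minkowski's inequality, the $L^2$ norm of the difference is at most $e\gamma g\sum_i\sqrt{u_i}\le e\gamma g\sqrt{nU}$. Since $g\le1\wedge U^{-1}$, we have
$$g^2U=g(1-e^{-U})\le\min\{1-e^{-U},U^{-b}\}.$$
Finally, $\prod_i|w_i|\le e^{-U}$, and $nU^{-b}\le n^{-b}\sum_iu_i^{-b}$ by Jensen's inequality.
\end{proof}

Fix $c_0>0$, to be chosen in the proof of Theorem~\ref{T.main}; constants may depend on it. Call a characteristic function $\phi$ \emph{spread} if $1-|\phi(t)|\ge c_0$ for $t\in[1/2,1]$. The modulus of such a function may return to $1$, as it does for lattice distributions. The following argument, familiar from the theory of concentration functions \cite{Esseen}, shows that it cannot stay close to $1$ for long.

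\begin{lemma}\label{L.spread}
Let $\phi$ be spread, $u=1-|\phi|$ and $0<b<1/2$. Then $|t|\le K\sqrt{u(t)}$ for $|t|\le1$, and
$$\int_{|t|>x}u(t)^{-b}\,\frac{dt}{t^2}\le\frac Kx,\qquad x\ge1.$$
\end{lemma}

\begin{proof}
Let $X$ have characteristic function $|\phi|^2$. The function
$$\omega(t)=\sqrt{1-|\phi(t)|^2}=2^{-1/2}\|e^{\ii tX}-1\|_2$$
is even and subadditive, and $u\le\omega^2\le2u$. For $0<t\le1$ and $n=\lfloor1/t\rfloor$ we have $nt\in[1/2,1]$, so $\sqrt{c_0}\le\omega(nt)\le\omega(t)/t$. This proves the first claim.

If $|t-t'|\le1$ and $u(t),u(t')\le y$, then $\sqrt{c_0}\,|t-t'|\le\omega(t)+\omega(t')\le2\sqrt{2y}$. Thus $\{u\le y\}$ meets each unit interval in a set of measure at most $K\sqrt y$. Since $b<1/2$, the integral of $u^{-b}$ over any unit interval is at most $K$. Summing over the intervals $[x+l,x+l+1]$, $l\ge0$, proves the second claim.
\end{proof}

Let $\varphi_j$ be the characteristic function of $F_j$, and let $\mathcal U$ be the set of Borel functions from $\mathbb R$ to the closed unit disk. For $f\in\mathcal U$ define
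$$\Phi f(t)=E\Big[e^{\ii tQ}\prod_{i=1}^Nf(C_it)\Big],\qquad[f]_j(t)=\begin{cases}f(t),&|t|>1,\\ \varphi_j(t),&|t|\le1.\end{cases}$$
When $f$ is random, the expectation defining $\Phi f$ is over an independent branching vector only. On characteristic functions $\Phi$ represents $T$. Define also
$$\Psi_{j,j}f=[f]_j,\qquad\Psi_{j,k}f=[\Phi\Psi_{j,k-1}f]_k\quad(k>j),\qquad\|f\|_*^2=\int_{|t|>1}|f(t)|^2\frac{dt}{t^2}.$$
The map $\Psi_{j,k}$ runs the recursion from level $j$ to level $k$, resetting the low frequencies to their true values at each step. We show that it forgets perturbations at a geometric rate.

\begin{proposition}\label{P.high}
Let $0\le j\le k$, $n=k-j$ and $\sigma=\rho_p^{1/(2p)}<1$.
\begin{enumerate}
\item[(i)] For all $f,g\in\mathcal U$, $\ \|\Psi_{j,k}f-\Psi_{j,k}g\|_*\le K\sigma^n$.
\item[(ii)] Let $\phi$ be a spread characteristic function. Let $f$ be a jointly measurable random element of $\mathcal U$ with $\|f(t)-\phi(t)\|_2\le\gamma\sqrt{1-|\phi(t)|}$ for all $t$. Then
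$$E\big[\|\Psi_{j,k}f-\Psi_{j,k}\phi\|_*\big]\le K\gamma\sigma^n.$$
\end{enumerate}
\end{proposition}

\begin{proof}
Take a weighted branching process independent of $f$, and write $E_{\mathcal T}$ for expectation over it. For $v\in A_n$, let $\pi_v$ be the minimum of $|\Pi_w|$ over the nodes $w$ on the path from the root to $v$, both ends included. Put $\mathcal B(t)=\{v\in A_n:\pi_v|t|>1\}$. Then
\begin{equation}\label{eq:tree}
\Psi_{j,k}f(t)=E_{\mathcal T}\Big[\Xi(t)\prod_{v\in\mathcal B(t)}f(\Pi_vt)\Big],
\end{equation}
where $|\Xi(t)|\le1$ and $\Xi$ does not depend on $f$. This follows by induction on $n$. For $|t|\le1$ the set $\mathcal B(t)$ is empty and $\Xi(t)=\varphi_k(t)$. For $|t|>1$ we take $\Xi(t)=1$ if $n=0$, and otherwise $\Xi(t)=e^{\ii tQ_\emptyset}\prod_{i\le N_\emptyset}\Xi_i(C_it)$, where $\Xi_i$ is the factor for $\Psi_{j,k-1}$ on the $i$th subtree.

By \eqref{eq:tree}, $|\Psi_{j,k}f(t)-\Psi_{j,k}g(t)|^2\le4P(\mathcal B(t)\ne\emptyset)$. The integral of this bound against $dt/t^2$ is at most $8E[\max_{v\in A_n}|\Pi_v|]\le8\rho_p^{n/p}$, which proves (i).

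For (ii), let $u=1-|\phi|$ and choose $b\in(1-1/p,1/2)$, which is possible because $p<2$. List the nodes of $A_n$ with $\pi_v>0$ as $v_1,v_2,\dots$, in nonincreasing order of $\pi_v$. If $v_l\in\mathcal B(t)$, then $\mathcal B(t)$ has at least $l$ elements. Hence \eqref{eq:tree}, Jensen's inequality and the second bound in Lemma~\ref{L.product} give
$$E|\Psi_{j,k}f(t)-\Psi_{j,k}\phi(t)|^2\le e^2\gamma^2E_{\mathcal T}\Big[\sum_ll^{-b}\,1(\pi_{v_l}|t|>1)\,u(\Pi_{v_l}t)^{-b}\Big].$$
Since $|\Pi_v|/\pi_v\ge1$, Lemma~\ref{L.spread} gives
$$\int_{|t|>1/\pi_v}u(\Pi_vt)^{-b}\frac{dt}{t^2}=|\Pi_v|\int_{|t|>|\Pi_v|/\pi_v}u(t)^{-b}\frac{dt}{t^2}\le K\pi_v\le K|\Pi_v|.$$
As $bp/(p-1)>1$, H\"older's inequality now yields
$$E\big[\|\Psi_{j,k}f-\Psi_{j,k}\phi\|_*^2\big]\le K\gamma^2E_{\mathcal T}\Big[\sum_ll^{-b}|\Pi_{v_l}|\Big]\le K\gamma^2E_{\mathcal T}\Big[\Big(\sum_{v\in A_n}|\Pi_v|^p\Big)^{1/p}\Big].$$
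The right-hand side is at most $K\gamma^2\rho_p^{n/p}$, which proves (ii).
\end{proof}

We can now prove the main result.

\begin{theorem}\label{T.main}
Suppose that Assumption~\ref{A} holds, that $E[N]<\infty$, and that $R$ is not almost surely constant. Let $\alpha\in(1,2]$ with $\alpha<\beta/p$, and let $q=\beta\wedge2$. There are positive constants $K$, $c$ and $\eta_0$ such that, whenever
$$\eta_{k,m}=m^{-1+1/q}\Big(\sum_{i=0}^k|a|^{qi}\Big)^{1/q}\le\eta_0,$$
we have
\begin{equation}\label{eq:upper}
E\big[d_1(\hat F_{k,m},F_k)\big]\le K\big(m^{-1+1/\alpha}+\eta_{k,m}\big).
\end{equation}
If in addition $\beta\ge2$ and $k\ge1$, then $E[d_1(\hat F_{k,m},F_k)]\ge c\,\eta_{k,m}$. In particular, if $\beta>2p$, then \eqref{eq:new} holds for all $k\ge1$ and $m$ with $\eta_{k,m}\le\eta_0$.
\end{theorem}

When $|a|<1$, the condition $\eta_{k,m}\le\eta_0$ holds for all $k$ once $m$ exceeds a constant. When $|a|=1$ and $\beta\ge2$, it reads $k+1\le\eta_0^2m$.

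\begin{proof}
\emph{Step 1: normalization.} Let $j_0=1$ if $Q$ is constant and $j_0=0$ otherwise. We first check that $R^{(j)}$ is nonconstant for $j\ge j_0$. If $Q$ is constant, then $R^{(1)}=Q(1+\sum_iC_i)$. Were this constant too, then $Q=0$ or $\sum_iC_i$ would be constant, and so would every $R^{(j)}$ and $R$. Next, if $R^{(j)}$ is nonconstant, then so is $R^{(j+1)}$. To see this, condition on a branching vector with a nonzero weight; if such vectors have probability zero, then $R^{(j+1)}=R^{(j)}$.

Let $X_j$ be the difference of two independent copies of $R^{(j)}$. The $X_j$ converge in distribution to a variable that is not identically zero. By the portmanteau theorem, there is $L$ such that $\inf_{j\ge j_0}E[X_j^21(|X_j|<L)]>0$. Dividing $Q$ by $L$ divides all the iterates and pools by $L$, so we may assume that $L=1$. For $|t|\le1$,
$$1-|\varphi_j(t)|^2=E[1-\cos(tX_j)]\ge\tfrac13t^2E[X_j^21(|X_j|<1)].$$
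We can therefore choose $c_0>0$ so that
\begin{equation}\label{eq:nondeg}
1-|\varphi_j(t)|\ge2c_0,\qquad t\in[1/2,1],\quad j\ge j_0.
\end{equation}

\emph{Step 2: low frequencies.} Let $\hat\varphi_j$ and $\psi_j=\Phi\hat\varphi_{j-1}$ be the characteristic functions of $\hat F_j$ and $G_j$, and set
$$Z_j=\sup_{0<|t|\le1}|\hat\varphi_j(t)-\varphi_j(t)|/|t|.$$
The real and imaginary parts of $x\mapsto e^{\ii tx}-1-\ii tx$ belong to $2|t|^p\mathcal Z$. Hence
\begin{equation}\label{eq:Z}
Z_j\le|\delta_j|+4\zeta_j,
\end{equation}
and Proposition~\ref{P.low} gives $E[Z_j]\le K\epsilon$ for $j\le k$. For $j_0\le j\le k$, the event
$$\Omega_j=\big\{Z_{j-1}\le c_0,\ E[Z_j\mid\mathcal F_{j-1}]\le c_0\big\}\in\mathcal F_{j-1}$$
thus satisfies $P(\Omega_j^c)\le K\epsilon$. Since $\psi_j=E[\hat\varphi_j\mid\mathcal F_{j-1}]$, \eqref{eq:nondeg} shows that $\psi_j$ is spread on $\Omega_j$. So is $\hat\varphi_{j-1}$ if $j>j_0$, while $Z_{j-1}=0$ if $j=j_0$.

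\emph{Step 3: high frequencies.} We use a telescoping sum of the kind that is standard for particle approximations \cite{DelMoral}, with $\Psi$ in place of the true flow. Put $\chi_j=\Phi[\hat\varphi_{j-1}]_{j-1}$. Then $\Psi_{j,k}\chi_j=\Psi_{j-1,k}\hat\varphi_{j-1}$ for $j\ge1$, and $\Psi_{0,k}\chi_0=\varphi_k$. Therefore
\begin{equation}\label{eq:telescope}
\hat\varphi_k-\varphi_k=\sum_{j=0}^k\big(\Psi_{j,k}\hat\varphi_j-\Psi_{j,k}\chi_j\big)\qquad\text{on }\{|t|>1\}.
\end{equation}
A term with $j<j_0$ vanishes. For $j\ge j_0$ we compare both $\hat\varphi_j$ and $\chi_j$ with $\psi_j$. First,
\begin{equation}\label{eq:noise}
E\big[|\hat\varphi_j(t)-\psi_j(t)|^2\mid\mathcal F_{j-1}\big]=\frac{1-|\psi_j(t)|^2}m\le\frac2m\big(1-|\psi_j(t)|\big).
\end{equation}
Second, on $\Omega_j$ the first claim of Lemma~\ref{L.spread} gives
$$\big|[\hat\varphi_{j-1}]_{j-1}(t)-\hat\varphi_{j-1}(t)\big|\le Z_{j-1}|t|\,1(|t|\le1)\le KZ_{j-1}\sqrt{1-|\hat\varphi_{j-1}(t)|}.$$
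Apply the first bound in Lemma~\ref{L.product} with $w_i=\hat\varphi_{j-1}(C_it)$ and $z_i=[\hat\varphi_{j-1}]_{j-1}(C_it)$, and then the Cauchy-Schwarz inequality. With expectations over the branching vector only, we obtain on $\Omega_j$
\begin{equation}\label{eq:forcing}
\begin{split}
|\chi_j(t)-\psi_j(t)|&\le KZ_{j-1}E[N]^{1/2}\Big(1-E\Big[\prod_{i=1}^N|\hat\varphi_{j-1}(C_it)|\Big]\Big)^{1/2}\\
&\le KZ_{j-1}\sqrt{1-|\psi_j(t)|}.
\end{split}
\end{equation}

Condition on $\mathcal F_{j-1}$. On $\Omega_j$, apply Proposition~\ref{P.high}(ii) with $\phi=\psi_j$, once for $f=\hat\varphi_j$ using \eqref{eq:noise} and once for $f=\chi_j$ using \eqref{eq:forcing}. On $\Omega_j^c$, apply Proposition~\ref{P.high}(i). This gives
\begin{equation}\label{eq:term}
E\big[\|\Psi_{j,k}\hat\varphi_j-\Psi_{j,k}\chi_j\|_*\big]\le K\sigma^{k-j}\big(m^{-1/2}+E[Z_{j-1}]+P(\Omega_j^c)\big)\le K\sigma^{k-j}\epsilon.
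\end{equation}
Summing over $j$, we get $E[\|\hat\varphi_k-\varphi_k\|_*]\le K\epsilon$. By Plancherel's identity,
$$2\pi\,\ell(\hat F_k,F_k)^2=\int|\hat\varphi_k(t)-\varphi_k(t)|^2\frac{dt}{t^2}\le2Z_k^2+\|\hat\varphi_k-\varphi_k\|_*^2.$$
The same argument applies at every earlier level, so $E[\ell(\hat F_j,F_j)]\le K\epsilon$ for all $j\le k$.

\emph{Step 4: the upper bound.} By \eqref{eq:stepK}, Proposition~\ref{P.low} and Step 3,
$$E[\kappa(\hat F_j,F_j)]\le E[\kappa(\hat F_j,G_j)]+E[\kappa(T\hat F_{j-1},TF_{j-1})]\le\lambda E[\kappa(\hat F_{j-1},F_{j-1})]+K\epsilon.$$
Hence $E[\kappa(\hat F_k,F_k)]\le K\epsilon$, and \eqref{eq:compare} with $y=1$ proves \eqref{eq:upper}.

\emph{Step 5: the lower bound.} Let $\beta\ge2$. The expected Euclidean norm of a random vector is at least the norm of the vector of its expected absolute coordinates. Applying this to the martingale differences in \eqref{eq:mean}, and then using \eqref{eq:Burk} and H\"older's inequality, we get
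\begin{equation}\label{eq:lower}
\frac1m\sum_{j=0}^ka^{2(k-j)}\big(E|\xi_{j,1}|\big)^2\le K\|\delta_k\|_{4/3}^2\le K\|\delta_k\|_1\|\delta_k\|_2.
\end{equation}
For $1\le j\le k$, the inequality $|x|\ge|1-e^{\ii x}|$ and \eqref{eq:nondeg} give
$$E|\xi_{j,1}|\ge E[1-|\psi_j(1)|]\ge2c_0-E[Z_j]\ge c_0,$$
after decreasing $\eta_0$ if necessary. For $k\ge1$ we have $\sum_{i=0}^ka^{2i}\le(1+a^2)\sum_{i=0}^{k-1}a^{2i}$, so the left-hand side of \eqref{eq:lower} is at least $c\eta_{k,m}^2$. Since $\|\delta_k\|_2\le K\eta_{k,m}$, we conclude that $E[d_1(\hat F_k,F_k)]\ge E|\delta_k|\ge c\eta_{k,m}$.

If $\beta>2p$, we may take $\alpha=2$. Then $m^{-1/2}\le\eta_{k,m}$, and the two bounds match.
\end{proof}

In the critical case of \cite{CO}, we can remove the restriction on $k$. For $\alpha<2$ we can also dispense with the additional hypotheses.

\begin{theorem}\label{T.critical}
Suppose that $\rho_1=1$, $\rho_2<1$, $E[Q]=0$ and $E[Q^2]+E[(\sum_{i\le N}|C_i|)^2]<\infty$.
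\begin{enumerate}
\item[(i)] For every $\alpha\in(1,2)$ there is $K$ such that, for all $k\ge0$ and $m\ge1$,
$$E\big[d_1(\hat F_{k,m},F_k)\big]\le K\Big(m^{-1+1/\alpha}+\sqrt{k/m}+k/m\Big).$$
\item[(ii)] If $E[N]<\infty$ and Assumption~\ref{A} holds for some $\beta>2$, then (i) also holds with $\alpha=2$.
\item[(iii)] If the conditions of (ii) hold, $\sum_{i\le N}C_i=1$ almost surely, and $P(Q\ne0)>0$, then
$$E\big[d_1(\hat F_{k,m},F_k)\big]\asymp\sqrt{(k+1)/m}\qquad\text{for all }k\ge0,\ m\ge1.$$
\end{enumerate}
\end{theorem}

\begin{proof}
Here $\rho_p<1$ for all $p\in(1,2)$. Also $|a|\le1$, so $\eta_{k,m}^2\le(k+1)/m$. We may assume that $P(Q\ne0)>0$. Then $R$ is nonconstant, since its conditional mean given the branching vector of the root is $Q_\emptyset$.

Suppose first that $k+1\le\eta_0^2m$. In this range (ii) follows from Theorem~\ref{T.main} with $p$ close to $1$. For (i), choose $\alpha'\in(\alpha,2)$, $\beta=2$ and $p<2/\alpha'$. Proposition~\ref{P.low} and Lemma~\ref{L.sample}, with $\alpha'$ in place of $\alpha$, give $E[d_1(\hat F_j,G_j)]\le Km^{-1+1/\alpha'}$ for $j\le k$. As in \cite{CO}, coupling shows that $T$ is $1$-Lipschitz for $d_1$. Hence, for $0\le n\le k+1$,
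$$E[d_1(\hat F_k,F_k)]\le Knm^{-1+1/\alpha'}+E[d_1(T^n\hat F_{k-n},T^nF_{k-n})].$$
The last term is zero if $n=k+1$. Otherwise, attach independent $X_v\sim\hat F_{k-n}$ and $X'_v\sim F_{k-n}$ to the nodes of $A_n$ in an independent tree. Centering $X_v-X_v'$ bounds the last term by
$$E\Big|\sum_{v\in A_n}\Pi_v(X_v-X'_v)\Big|\le E|\delta_{k-n}|+K\rho_2^{n/2}\le K\sqrt{(k+1)/m}+K\rho_2^{n/2}.$$
Take $n=\min\{k+1,\lceil\log m/\log(1/\rho_2)\rceil\}$. Since $\alpha'>\alpha$, the factor $n$ is absorbed, and (i) follows in this range.

Now suppose that $k+1>\eta_0^2m$. Divide the levels $0,\dots,k$ into at most $K(k+1)/m$ intervals, each of length at most $1\vee\lfloor\eta_0^2m\rfloor$. For fixed weights and resampling indices, the final pool is linear in the $Q$'s. It is therefore the sum, over the intervals $I$, of the pools obtained by setting to zero all the $Q$'s at levels outside $I$. Consider one such run. At the last level of $I$, its pool is distributed as the original pool at level $|I|-1$. The entries then have mean absolute value at most $K$, by Proposition~\ref{P.low} or trivially if $|I|=1$. Each later level multiplies this bound by at most $\rho_1=1$. Thus
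$$E[d_1(\hat F_k,F_k)]\le E[M_1(\hat F_k)]+M_1(F_k)\le K(k+1)/m,$$
which completes the proof of (i) and (ii).

In case (iii), given $\mathcal F_{j-1}$, the variable $\xi_{j,1}$ is distributed as $Q+\sum_iC_i(X_i-\mu(\hat F_{j-1}))$ with $X_i\sim\hat F_{j-1}$. Hence $E|\xi_{j,1}|\ge E|Q|$ by Jensen's inequality, and
$$E[\var(\hat F_j)]\le E[\xi_{j,1}^2]=E[Q^2]+\rho_2E[\var(\hat F_{j-1})].$$
These quantities are therefore bounded uniformly in $j$ and $m$, and $\|\delta_k\|_2^2\le K(k+1)/m$. The lower bound follows from \eqref{eq:lower}. The upper bound follows from (ii) if $k\le m$, and otherwise from $d_1(\hat F_k,F_k)\le|\delta_k|+\var(\hat F_k)^{1/2}+M_1(F_k)$.
\end{proof}

The term $k/m$ matters only when $k>m$, and we make no claim that it is sharp. Our last theorem shows that the mean correction removes the dependence on $k$ altogether.

\begin{theorem}\label{T.corrected}
Under the hypotheses of Theorem~\ref{T.main}, there are constants $K$ and $m_0$ such that the corrected algorithm satisfies
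$$\sup_{k\ge0}E\big[d_1(\tilde F_{k,m},F_k)\big]\le Km^{-1+1/\alpha},\qquad m\ge m_0.$$
\end{theorem}

\begin{proof}
The correction commutes with positive scaling, so we may assume \eqref{eq:nondeg}. We keep the earlier notation, except that now $G_j=T\tilde F_{j-1}$, with $\tilde F_{-1}=F_{-1}$, and $\epsilon=m^{-1+1/\alpha}$. Let $\tilde\varphi_j$, $\tilde\zeta_j$ and $\tilde Z_j$ be the analogues of $\hat\varphi_j$, $\zeta_j$ and $Z_j$ for $\tilde F_j$.

We first bound the size of the correction. We claim that for each $\gamma>0$ and all large $m$, uniformly in $j$,
\begin{equation}\label{eq:correction}
\begin{split}
\kappa(\tilde F_j,\hat F_j)&\le\gamma\zeta_j+K_\gamma(|\delta_j|+|\delta_j|^p),\\
M_\beta(\tilde F_j)&\le(1+\gamma)M_\beta(\hat F_j)+K_\gamma|\delta_j|^\beta.
\end{split}
\end{equation}
For $j<j_0$ the correction does nothing, so let $j\ge j_0$. The second inequality is elementary for a shift, and follows from $|\vartheta_j|\le1/\log m$ for a reweighting. For a shift, \eqref{eq:compare} gives
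$$\kappa(\tilde F_j,\hat F_j)\le|\delta_j|M_{p-1}(\hat F_j)+|\delta_j|^p\le K|\delta_j|(1+\zeta_j)^{1-1/p}+|\delta_j|^p,$$
and Young's inequality applies. For a reweighting, note that
\begin{equation}\label{eq:H}
2H_j\ge1-|\hat\varphi_j(1)|\ge2c_0-Z_j.
\end{equation}
Separating the cases $Z_j\le c_0$ and $Z_j>c_0$ gives $|\vartheta_j|\le2|\delta_j|/c_0+Z_j/(c_0\log m)$. Together with \eqref{eq:Z} and $|\vartheta_j|\le1/\log m$, this yields
$$\kappa(\tilde F_j,\hat F_j)\le|\vartheta_j|M_p(\hat F_j)\le K|\vartheta_j|(1+\zeta_j)\le K|\delta_j|+K\zeta_j/\log m.$$
This proves \eqref{eq:correction}. Fix $\gamma$ with $\lambda(1+\gamma)<1$.

Next we bound the moments. Fix $k$ and define $\Lambda$ as in Proposition~\ref{P.low}. Since $\mu(G_j)=\mu(F_j)$, we now have $\delta_j=m^{-1}\sum_i\xi_{j,i}$. As $\alpha\le q$, \eqref{eq:Burk} gives $\|\delta_j\|_\beta\le K\epsilon\Lambda^{1/\beta}$ for $j\le k$. By \eqref{eq:stepZ} and \eqref{eq:correction},
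$$\zeta_j\le\kappa(\hat F_j,G_j)+\lambda\tilde\zeta_{j-1},\qquad\tilde\zeta_j\le(1+\gamma)\zeta_j+K(|\delta_j|+|\delta_j|^p).$$
Lemma~\ref{L.sample} then gives $\|\zeta_j\|_s+\|\tilde\zeta_j\|_s\le K\epsilon\Lambda^{1/s}$. By \eqref{eq:stepM} and \eqref{eq:correction},
$$E[M_\beta(\hat F_j)]\le\lambda(1+\gamma)E[M_\beta(\hat F_{j-1})]+K(1+\epsilon^s\Lambda).$$
Hence $\Lambda\le K$ for $m\ge m_0$, with $m_0$ independent of $k$. Consequently $\|\delta_j\|_\beta\le K\epsilon$ for all $j$, and each of $\tilde\zeta_j$, $Z_j$, $\tilde Z_j$, $\kappa(\hat F_j,G_j)$ and $\kappa(\tilde F_j,\hat F_j)$ has expectation at most $K\epsilon$.

For the high frequencies put $\psi_j=\Phi\tilde\varphi_{j-1}$ and $\chi_j=\Phi[\tilde\varphi_{j-1}]_{j-1}$. The identity \eqref{eq:telescope} becomes
$$\tilde\varphi_k-\varphi_k=\sum_{j=0}^k\big(\Psi_{j,k}\hat\varphi_j-\Psi_{j,k}\chi_j\big)+\sum_{j=j_0}^k\big(\Psi_{j,k}\tilde\varphi_j-\Psi_{j,k}\hat\varphi_j\big)\qquad\text{on }\{|t|>1\}.$$
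The terms of the first sum satisfy \eqref{eq:term}, by the same proof with $\tilde\varphi_{j-1}$ and $\tilde Z_{j-1}$ in place of $\hat\varphi_{j-1}$ and $Z_{j-1}$. For the second sum consider the event $\{Z_j\le c_0,\ |\delta_j|<c_0/(2\log m)\}$. Its complement has probability at most $K\epsilon+K(\epsilon\log m)^\beta\le K\epsilon$. On this event $\hat\varphi_j$ is spread, and by \eqref{eq:H} the algorithm reweights, with $|\vartheta_j|\le2|\delta_j|/c_0$. Since $\sum_ih_i=0$, the Cauchy-Schwarz inequality gives
$$|\tilde\varphi_j(t)-\hat\varphi_j(t)|=\Big|\frac{\vartheta_j}m\sum_{i=1}^mh_i\big(e^{\ii tx_i}-\hat\varphi_j(t)\big)\Big|\le K|\delta_j|\sqrt{1-|\hat\varphi_j(t)|}.$$
Given $\mathcal F_j$, use Proposition~\ref{P.high}(ii) with $\phi=\hat\varphi_j$ on this event, and part (i) on its complement. The $j$th term of the second sum then has expected $\|\cdot\|_*$ norm at most $K\sigma^{k-j}\epsilon$.

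Plancherel's identity now gives $E[\ell(\tilde F_k,F_k)]\le K\epsilon$ for every $k$. The triangle inequality through $\hat F_j$ and $G_j$, together with \eqref{eq:stepK}, gives
$$E[\kappa(\tilde F_j,F_j)]\le\lambda E[\kappa(\tilde F_{j-1},F_{j-1})]+K\epsilon.$$
The result follows from \eqref{eq:compare}.
\end{proof}

By Proposition~\ref{P.limit}, all our upper bounds remain true with the distribution of $R$ in place of $F_k$, at the price of an additional term $K\tau^k$. In particular, when $\beta>2p$ the corrected algorithm approximates the distribution of $R$ to within $O(m^{-1/2})$ at expected cost $O(m\log m)$.

\section{Examples}\label{sec:examples}

For Quicksort, $N=2$, $C_1=U$, $C_2=1-U$ and $Q=1+2U\log U+2(1-U)\log(1-U)$, with $U$ uniform on $[0,1]$. Here $\rho_\theta=2/(1+\theta)$ and $E[Q]=0$. Theorem~\ref{T.critical}(iii) shows that the error has exact order $\sqrt{(k+1)/m}$. It therefore tends to zero if and only if $k=o(m)$, whereas \eqref{eq:old} guarantees convergence only for $k=o(\sqrt m)$, even with $\alpha=2$. The corrected algorithm has error $O(m^{-1/2})$ at every depth.

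For an example with signed weights, take those of the inelastic Kac model \cite{PT}: $N=2$, $C_1=\cos\Theta\,|\cos\Theta|^\nu$ and $C_2=\sin\Theta\,|\sin\Theta|^\nu$, with $\Theta$ uniform on $[0,2\pi]$ and $0<\nu<1$. Let $Q$ be bounded, nonconstant and independent of $\Theta$. Then $\rho_\theta<1$ exactly when $\theta>2/(1+\nu)$, and $\rho_1>1$, so the right-hand side of \eqref{eq:old} grows exponentially. However, $a=0$, and Theorem~\ref{T.main} gives the exact order $m^{-1/2}$ for large $m$, uniformly in $k\ge1$.

Our last example shows that the threshold $\beta/p$ in Theorem~\ref{T.main} cannot be raised.

\begin{proposition}\label{P.sharp}
Let $1<p_0<2$ and $\beta_0>p_0$. Let $N=2$, and let $C_1$, $C_2$ and $Q$ be independent and symmetric, with $|C_i|=2^{-1/p_0}$ and $P(|Q|>x)=x^{-\beta_0}$ for $x\ge1$. Then $a=0$, the hypotheses of Theorem~\ref{T.main} hold whenever $p_0<p<\beta<\beta_0$ and $p<2$, and the original algorithm satisfies
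$$\sup_{k\ge0}E\big[d_1(\hat F_{k,m},F_k)\big]\ge c\,m^{-1+p_0/\beta_0},\qquad m\ge1.$$
\end{proposition}

\begin{proof}
The hypotheses hold because $\rho_\theta=2^{1-\theta/p_0}$ and $Q$ is nonconstant and independent of the weights. The $\varphi_j$ are real and the $M_1(F_j)$ are bounded. We can thus fix $t\in(0,1]$ such that $\varphi_j\ge1/2$ on $[0,t]$ for all $j$. Choose $k$ with $2^k\le m^{p_0/\beta_0}<2^{k+1}$, and put
$$t_j=2^{-(k-j)/p_0}t,\qquad Y_j=\operatorname{Re}\hat\varphi_j(t_j)/\varphi_j(t_j),\qquad0\le j\le k.$$
For a characteristic function $\phi$ we have $\Phi\phi(x)=\varphi_0(x)(\operatorname{Re}\phi(2^{-1/p_0}x))^2$. Hence, for $j\ge1$,
$$E[Y_j\mid\mathcal F_{j-1}]=Y_{j-1}^2\ge1+2(Y_{j-1}-1).$$
Jensen's inequality and $E[Y_0]=1$ give
$$E[(Y_k-1)^+]\ge2^kE[(Y_0-1)^+]=2^{k-1}E|Y_0-1|\ge2^{k-1}E|S|/m,$$
where $S=\sum_{i=1}^m(\cos(t_0Q_i)-\varphi_0(t_0))$ and the $Q_i$ form the initial pool.

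Since $\varphi_0(t_0)\ge1/2$ and $t_0^{\beta_0}\ge t^{\beta_0}/m$, the variance $V=E[S^2]$ satisfies
$$V\ge\tfrac14mP(\pi/2\le t_0|Q|\le\pi)\ge c.$$
The summands are bounded by $2$, so $E[S^4]\le3V^2+4V$. By H\"older's inequality, $E|S|\ge V^{3/2}E[S^4]^{-1/2}\ge c$. Finally, $x\mapsto\cos(tx)$ is $1$-Lipschitz, so
$$E[d_1(\hat F_k,F_k)]\ge\tfrac12E|Y_k-1|\ge c\,2^k/m\ge c\,m^{-1+p_0/\beta_0}.$$
\end{proof}

Given $p<\beta<2p$ and $\alpha\in(\beta/p,2]$, choose $p_0<p$ and $\beta_0>\beta$ with $\beta_0/p_0<\alpha\wedge q$. Proposition~\ref{P.sharp} then shows that \eqref{eq:upper} fails for this $\alpha$. If $2<\beta_0<2p_0$, then by \eqref{eq:stepM} the $F_k$ have uniformly bounded moments of some order greater than $2$. Independent sampling from $F_k$ then achieves the rate $m^{-1/2}$ uniformly in $k$, while the iterative bootstrap does not.

\end{document}
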